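# Affine Combination of Diffusion Strategies Is Asymptotically Optimal for Slow Gaussian Drift and Generic Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combination of diffusion strategies is called universal when it performs as well as its best component. We show that it can perform as well as the best of all estimators. We consider any connected network of $N\ge2$ agents with temporally independent regressors of length $L$ and white Gaussian noise. The unknown vectors drift slowly, following a common random walk plus a short-memory stationary Gaussian process with unknown correlations across time, agents and coordinates. The network runs a bank of weakly coupled diffusion LMS strategies with randomly drawn scalar parameters, and each agent combines them with scalar coefficients learned from its own data. For almost every choice of regressor covariances, we prove that the ratio of each agent's time-averaged excess mean-square error (EMSE) to that of the centralized Bayes estimator tends to one, as first the drift slows and then the bank grows. Three further results hold in this setting. For Gauss–Markov drifts, $O(NL^2\log^2(1/\epsilon))$ explicit strategies give a limiting ratio of $1+\epsilon$ as $\epsilon\to0$. A bank of rescaled copies of base strategies needs exactly $NL^2$ of them to be optimal for all stationary drifts. Finally, for $L\ge2$, such optimality is possible without gradient exchange if and only if the graph has a cycle.

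## I. INTRODUCTION

The performance of diffusion LMS depends on step-sizes and fusion weights whose best values are rarely known. Jin, Chen, Richard, Chen and Sayed [1] proposed to run several strategies in parallel and to let each agent learn an affine combination of them. Under independence approximations, they found that the steady-state EMSE does not exceed that of the better of two components. This extended the theory of combinations of stand-alone filters [2]–[4]. Such a guarantee is relative to the components, and it leaves open how well the architecture can perform when the components are chosen freely.

The natural benchmark is a fusion center that sees all the data and knows the law of the drift. Known results suggest that it is out of reach. Under a random walk, two combined LMS filters cannot beat one optimally tuned LMS filter [4]. Combinations that come close to the Kalman filter include an RLS component [5]. Wiener and Bayesian designs use a model of the drift [6], [7]. Over networks, tracking has been analyzed for given strategies [8], or with known scalar dynamics [9]. Recent work on aggregating trackers uses components that differ in their step-sizes [10]. Improper learning competes with the Kalman filter by regressing on a fixed filter bank, but it is centralized and learns matrix coefficients [11], [12].

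The apparent obstacle is that the optimal filter has matrix gains and an arbitrary frequency response, whereas step-sizes, fusion weights and combination coefficients are scalars. We show that the network supplies the missing matrices. Information that passes through two agents is shaped by both of their regressor covariances, and products of powers of two generic covariances span all matrices. Affine combinations can separate these products.

The contributions are as follows, under the assumptions of Section II.

- We prove that a random bank attains the centralized optimum at every agent, in the limit described above. No model is identified, no matrix is estimated, and each agent adapts its coefficients by a projected version of the power-normalized rule of [1]. None of the approximations of [1] is used.
- We give an explicit bank whose size is polylogarithmic in the accuracy for Gauss–Markov drifts. We also determine the exact number of base strategies needed for stationary drifts.
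- We determine the graphs on which gradient exchange can be dispensed with. Examples show that convex combinations, or identical covariances, can lose an unbounded factor.

The small step-size limit is classical in spirit [13], and the analysis of the combination layer is the standard one for online gradient descent [14]. To our knowledge, the completeness results (Results 2–5) are new.

**Notation.** $\mathcal N_k$ is the neighborhood of agent $k$, including $k$. For a block matrix $X$, $[X]_k$ is its $k$-th block row and $[X]_{k\ell}$ is a block. We write $U=\mathbb 1_N\otimes I_L$ and $\|v\|_R^2=v^\top Rv$. A hat denotes the Laplace transform, and $H^2$ is the Hardy space of the right half-plane. The symbol $\lesssim$ denotes inequality up to a constant.

## II. NETWORK MODEL AND DIFFUSION LMS

### A. Network model

Consider a connected undirected graph with $N\ge2$ agents. At time $n\ge 0$, agent $k$ observes $x_{k,n}\in\mathbb R^L$ and

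$$d_{k,n}=x_{k,n}^\top w^\star_{k,n}+z_{k,n}.\tag{1}$$

The noises, the regressors and the drift are mutually independent.

**A1** (*Noise*): The $z_{k,n}$ are independent zero-mean Gaussian variables with variances $\sigma_k^2>0$.

**A2** (*Regressors*): The tuples $(x_{1,n},\dots,x_{N,n})$ are i.i.d. over $n$, with finite eighth moments and $R_k=\mathbb E\{x_{k,n}x_{k,n}^\top\}>0$.

**A3** (*Slow drift*): For a small parameter $\mu>0$ and a fixed vector $w_o$,

$$w^\star_{k,n}=w_o+\sqrt\mu\,\bigl[b(\mu n)+\xi_k(\mu n)\bigr].\tag{2}$$

Here $b$ is a Brownian motion with $b(0)=0$ and covariance $Q\ge0$. The process $\xi=\mathrm{col}\{\xi_k\}$ is independent of $b$, zero-mean, stationary and Gaussian. Its covariance $K(t)=\mathbb E\{\xi(t)\xi(0)^\top\}$ is continuous, and $\|K(t)\|\lesssim(1+|t|)^{-\varsigma}$ for some $\varsigma>1$.

Only $\mu$ varies in the limits below. The case $\xi=0$ is the usual single-task random walk, with increment covariance $\mu^2Q$. We call the drift *stationary* if $Q=0$. The factor $\sqrt\mu$ makes the differences between tasks comparable to the estimation errors, which is the regime in which it is hard to decide how to cooperate.

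Let $\mathcal A$ be the real algebra generated by $I_L,R_1,\dots,R_N$. It is closed under transposition.

**A4** (*Neighbors*): For every edge $\{i,\ell\}$, the products $R_i^\alpha R_\ell^\beta$ with $0\le\alpha,\beta<L$ span $\mathcal A$.

**A5** (*Structure*): $Q$ and the $L\times L$ blocks of $K(t)$ belong to $\mathcal A$.

Two cases are of main interest.

- *Generic regressors.* Suppose that neighbors have covariances with simple spectra, and that no eigenvector of one is orthogonal to an eigenvector of the other. This holds for almost every $(R_1,\dots,R_N)$. Products of their spectral projectors then form a basis of $\mathbb R^{L\times L}$. So A4 holds, $\dim\mathcal A=L^2$, and **A5 is no restriction**.
- *White regressors.* If every $R_k$ is a multiple of $I_L$, as in the first simulations of [1], then A4 holds and $\dim\mathcal A=1$. A5 says that the $L$ coordinates drift independently with the same law. Correlations across time and agents remain free.

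### B. Diffusion LMS algorithm

A *strategy* $\theta$ consists of gains $q_k\ge0$, coupling weights $a_{\ell k}\ge0$ for $\ell\in\mathcal N_k\setminus\{k\}$, and a right stochastic matrix $C=[c_{\ell k}]$ supported on the neighborhoods. From a fixed initial value, it runs

$$\psi_{k,n+1}=w_{k,n}+\mu q_k\sum_{\ell\in\mathcal N_k}c_{\ell k}\,x_{\ell,n}\bigl(d_{\ell,n}-x_{\ell,n}^\top w_{k,n}\bigr),\tag{3}$$

$$w_{k,n+1}=\psi_{k,n+1}+\mu\sum_{\ell\in\mathcal N_k\setminus\{k\}}a_{\ell k}\bigl(\psi_{\ell,n+1}-\psi_{k,n+1}\bigr).\tag{4}$$

For small $\mu$, this is the adapt-then-combine diffusion LMS of [1], with a fusion matrix close to the identity as in [15].

Let $\Lambda$ have blocks $[\Lambda]_{k\ell}=-a_{\ell k}I_L$ for $\ell\ne k$ and $[\Lambda]_{kk}=\sum_\ell a_{\ell k}I_L$. Define

$$[G]_{k\ell}=q_kc_{\ell k}I_L,\qquad D=\mathrm{diag}\Bigl\{q_k\sum_\ell c_{\ell k}R_\ell\Bigr\},\qquad F=\Lambda+D,$$

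together with $R=\mathrm{diag}\{R_k\}$ and $S=\mathrm{diag}\{\sigma_k^2R_k\}$. Then $\Lambda U=0$ and $GRU=FU$.

A strategy is *admissible* if the eigenvalues of $F$ have positive real parts. Let $\Theta$ be the set of strategies whose parameters are all positive. It is an open convex subset of an affine space, which carries Lebesgue measure.

Every $\theta\in\Theta$ is admissible. Indeed, in the block maximum norm $e^{-t\Lambda}$ has norm one and $e^{-tD}$ contracts exponentially, so $e^{-tF}$ contracts exponentially by the Lie product formula.

## III. GENERAL COMBINATION FRAMEWORK

### A. Affine combination scheme

The network runs a *bank* $\mathcal B=\{\theta_0,\dots,\theta_M\}$ of admissible strategies, with estimates $w^{(i)}_{k,n}$. From now on $w_{k,n}$ denotes the combined estimate

$$w_{k,n}=w^{(0)}_{k,n}+\sum_{i=1}^M\gamma^{(i)}_{k,n}\bigl(w^{(i)}_{k,n}-w^{(0)}_{k,n}\bigr).\tag{5}$$

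Let $e_{k,n}=d_{k,n}-x_{k,n}^\top w_{k,n}$ and $u_{k,n}=\mathrm{col}\{x_{k,n}^\top(w^{(i)}_{k,n}-w^{(0)}_{k,n})\}_{i=1}^M$. Starting from zero, agent $k$ updates

$$p_{k,n}=\eta p_{k,n-1}+(1-\eta)\|u_{k,n}\|^2,\qquad \gamma_{k,n+1}=\Pi_r\Bigl[\gamma_{k,n}+\frac{\nu\,e_{k,n}u_{k,n}}{\varepsilon+p_{k,n}}\Bigr].\tag{6}$$

Here $\Pi_r$ is the projection onto the ball of radius $r$. For $M=1$ and without projection, this is the power-normalized scheme of [1]. We fix $\varepsilon>0$ and $0<\eta<1$, and take $\nu=1/r=\mu^{1/4}$.

### B. Performance measures

With $\tilde e_{k,n}=x_{k,n}^\top(w^\star_{k,n}-w_{k,n})$, the steady-state EMSE is

$$J_k=\limsup_{T\to\infty}\frac1T\sum_{n<T}\mathbb E\{\tilde e_{k,n}^2\}.$$

Let $J^{\rm cen}_{k,n}$ be the least value of $\mathbb E\{\tilde e_{k,n}^2\}$ over all estimators, linear or not, that know the model and use the data of all agents before time $n$. Set $J_k^{\rm cen}=\liminf_nJ^{\rm cen}_{k,n}$. Clearly $J_k\ge J_k^{\rm cen}$.

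A *kernel* is a function $h\in L^2(\mathbb R_+;\mathbb R^{L\times NL})$, with blocks $h_1,\dots,h_N$. Put $T_h(t)=I_L-\int_0^th(\tau)RU\,d\tau$ and define the cost

$$\mathcal J_k(h)=\mathbb E\Bigl\|\xi_k(0)-\int_0^\infty h(t)R\,\xi(-t)\,dt\Bigr\|_{R_k}^2+\int_0^\infty\mathrm{tr}\bigl[R_k\bigl(T_hQT_h^\top+hSh^\top\bigr)\bigr]dt.\tag{7}$$

The first integral exists in mean square because $K$ is integrable. Let $\mathcal J_k^\star=\inf_h\mathcal J_k(h)$.

The kernel of an admissible strategy at agent $k$ is

$$h^\theta(t)=[e^{-tF}G]_k,\qquad\text{for which}\qquad T_{h^\theta}(t)=[e^{-tF}U]_k.\tag{8}$$

For a finite or infinite bank, $\mathcal J_k(\mathcal B)$ is the infimum of $\mathcal J_k$ over finite affine combinations of its kernels. The bank is *complete* if $\mathcal J_k(\mathcal B)=\mathcal J_k^\star$ at every agent, for all noise variances and all drifts satisfying A3 and A5. It is *complete for stationary drifts* if this holds whenever $Q=0$.

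## IV. THEORETICAL ANALYSIS

### A. Universality at steady state

We first relate the actual errors to (7).

**Universality Analysis Result 1:** Assume A1–A3, and let $\mathcal B$ be a finite bank. A constant affine combination with kernel $h$ has $J_k/\mu\to\mathcal J_k(h)$ as $\mu\to0$. For the adaptive scheme (5)–(6),

$$\mathcal J_k^\star\le\liminf_{\mu\to0}\frac{J_k^{\rm cen}}\mu\le\limsup_{\mu\to0}\frac{J_k}\mu\le\mathcal J_k(\mathcal B).\tag{9}$$

*Proof:* See Appendix A. ∎

The last inequality is a rigorous counterpart of the universality property in [1]. The main result states that the two ends of (9) meet.

**Universality Analysis Result 2 (Centralized optimality):** Assume A1–A5. Let $\theta_0,\theta_1,\dots$ be a sequence in $\Theta$ whose closure has positive measure. This holds almost surely for independent draws from any density on $\Theta$. Then the sequence is a complete bank. If the network runs $\theta_0,\dots,\theta_M$ with (5)–(6), then every agent with $Q\ne0$ or $\xi_k\neq0$ satisfies

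$$\lim_{M\to\infty}\ \limsup_{\mu\to0}\ \frac{J_k}{J_k^{\rm cen}}=1.\tag{10}$$

*Proof:* See Appendices B and C. ∎

The same sequence works for all covariances, noise levels and drifts that satisfy the assumptions. Each agent can draw its own parameters, and the density can be concentrated near any given strategy of $\Theta$. The algorithm uses only the nominal time scale $\mu$. Multiplying the true speed or amplitude of the drift by a constant merely changes $Q$ and $K$.

### B. Size of the bank

We now construct an explicit bank $\mathcal B_{m,\delta}$, for an integer $m\ge1$ and $\delta>0$. Say that $k$ *listens to* $\ell$ with weight $a$ if $a_{\ell k}=a$. Unspecified weights are zero. Consider all triples $(a,q,\kappa)$ with

$$a=a_0+j\delta,\qquad q\in\{0,\delta,\dots,(L-1)\delta\},\qquad\kappa\in\{\delta,2\delta,\dots,(L+1)\delta\},$$

where $a_0\in\{2^{-m},2^{-m+1},\dots,2^m\}$ and $0\le j<2L+m$. For each triple and each agent $\ell$, include two strategies.

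- *Tree strategy.* Fix a spanning tree rooted at $\ell$, and take $C=I_N$. The root has gain $1/\kappa$. Its children have gain $q$ and listen to it with weight $a$. Every other agent has gain $0$ and listens to its parent with weight $1/\delta$.
- *Swap strategy.* Fix a neighbor $i\neq\ell$, and let $C$ be the permutation that exchanges $i$ and $\ell$. Agent $i$ has gain $1/\kappa$. Agent $\ell$ has gain $q$ and listens to $i$ with weight $a$. Every other agent has gain $1$.

Let $\theta_0$ be the non-cooperative strategy with unit gains. All these strategies are admissible, since after reordering $F$ is block triangular with positive definite diagonal blocks. The size is

$$M=2NL(L+1)(2m+1)(2L+m).$$

**Universality Analysis Result 3 (Explicit bank):** Assume A1–A5. Let $h^\circ$ be a kernel of finite cost whose Laplace transform is rational, with nonzero poles in the sector $|\arg(-s)|\le\phi<\pi/2$. There are $c_0>0$, depending only on $\phi$, and $c_1$, independent of $m$, such that for every $m$ and all sufficiently small $\delta$,

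$$\mathcal J_k(\mathcal B_{m,\delta})\le\mathcal J_k(h^\circ)+c_1e^{-c_0m}.$$

*Proof:* See Appendices B and C. ∎

Suppose the drift is Gauss–Markov, that is, $\xi$ is the output of a stable finite-dimensional linear system driven by white noise. Then (7) is the steady-state error of a linear filter for a stabilizable and detectable model. It is minimized by the steady-state Kalman–Bucy filter, which is stable and rational [16]. Thus $M=O(NL^2\log^2(1/\epsilon))$ strategies give a limiting ratio of at most $1+\epsilon$, as $\epsilon\to0$.

The factor $NL^2$ has an exact meaning. For $t>0$, let $t\theta$ be the strategy $\theta$ with all gains and coupling weights multiplied by $t$. A *ladder bank* is a set $\{t\theta_i:t\in\mathcal S,\ 1\le i\le P\}$, built from $P$ admissible base strategies and a set of scales $\mathcal S\subset(0,\infty)$.

**Universality Analysis Result 4 (Exact threshold):** Assume A1–A5, and let $P^\star=N\dim\mathcal A$. This equals $NL^2$ for generic regressors and $N$ for white regressors.

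1. If $P<P^\star$, no ladder bank is complete for stationary drifts, even with $\mathcal S=(0,\infty)$.
2. If $P=P^\star$ and $\mathcal S$ has an accumulation point in $(0,\infty)$, the ladder bank is complete for stationary drifts for almost every $(\theta_1,\dots,\theta_P)\in\Theta^P$.

*Proof:* See Appendix D. ∎

### C. Role of the topology

Many networks exchange estimates only, which corresponds to $C=I_N$.

**Universality Analysis Result 5 (Trees and cycles):** Assume A1–A5, and let $\mathcal A$ be noncommutative, as it is for generic regressors with $L\ge2$. The bank of all admissible strategies with $C=I_N$ is complete for stationary drifts if and only if the graph contains a cycle.

*Proof:* See Appendix E. ∎

## V. ILLUSTRATIVE EXAMPLES

The following examples concern the limiting costs of constant combinations.

### A. Convex combinations

Take $N=2$, $L=1$, $R_1=R_2=\sigma_1=1$ and $Q=0$. Let $\xi_2=-\xi_1$, with $\xi_1$ of covariance $e^{-|t|}$.

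For $L=1$, the kernels (8) are nonnegative, and so are their convex combinations. The covariance of $\xi_1(0)$ with the error in the first term of (7) is then at least $1-\|h_1\|/\sqrt2$. Hence

$$\mathcal J_1(h)\ge\bigl(1-\|h_1\|/\sqrt2\bigr)_+^2+\|h_1\|^2\ge2/3.$$

The kernel $(0,-ae^{-at})$ has cost $1/(1+a)+\sigma_2^2a/2$. Taking $a=1/\sigma_2$ gives $\mathcal J_1^\star\le3\sigma_2/2$. As $\sigma_2\to0$, every single strategy and every convex combination loses an unbounded factor. Affine combinations lose nothing, by Result 2.

### B. Identical covariances

Take $R_k=I_L$, $\sigma_k=\sigma$, $\xi=0$, and let $Q$ be an orthogonal projector of rank one. For $L\ge2$, this violates A5.

Every affine combination has scalar blocks, so $T_h=y(t)I_L$ with $y(0)=1$ and $y(\infty)=0$. Therefore

$$\mathcal J_k(h)\ge\int_0^\infty\Bigl(y^2+\frac{L\sigma^2}N\dot y^2\Bigr)dt\ge\sigma\sqrt{L/N}.$$

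The kernel with blocks $(a/N)e^{-at}Q$ and $a=\sqrt N/\sigma$ has cost $\sigma/\sqrt N$. Every bank thus loses a factor of at least $\sqrt L$, and the same computation applies to a stand-alone filter. After a generic perturbation of the covariances, Result 2 removes this loss.

## VI. CONCLUSION AND PERSPECTIVES

For slow Gaussian drift and generic regressors, affine combination of diffusion LMS strategies loses nothing asymptotically to a fusion center that knows the model. The diversity of the agents' covariances takes the place of matrix gains.

The results are asymptotic. The coefficients in our construction can be very large, and we give no useful bound on how small $\mu$ must be for a given bank. Computation and communication grow linearly with $M$. We do not claim that A4 is necessary. Bounds on the coefficients, and an extension to temporally correlated data, remain open.

## APPENDIX A: PROOF OF RESULT 1

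Implied constants do not depend on $n$ or on small $\mu$, and $\|\cdot\|_4$ is the $L^4$ norm of a random vector.

**1) Constant coefficients.** Fix an admissible strategy, with stacked estimate $w_n$. Put

$$\xi_n=\xi(\mu n),\quad b_n=b(\mu n),\quad X_n=\mathrm{diag}\{x_{\ell,n}x_{\ell,n}^\top\},\quad y_n=\mathrm{col}\{x_{\ell,n}z_{\ell,n}\}.$$

Let $D_n$ be $D$ with each $R_\ell$ replaced by $x_{\ell,n}x_{\ell,n}^\top$. By (1)–(4), the vector $v_n=\mu^{-1/2}(w_n-Uw_o)-Ub_n$ satisfies

$$v_{n+1}=(I-\mu\Lambda)\bigl[(I-\mu D_n)v_n+\mu GX_n\xi_n+\sqrt\mu\,Gy_n\bigr]-U(b_{n+1}-b_n).$$

Compare it with the sequence defined by $\bar v_0=0$ and

$$\bar v_{n+1}=e^{-\mu F}\bar v_n+\mu GR\xi_n+\sqrt\mu\,Gy_n-U(b_{n+1}-b_n).$$

We have $\|e^{-tF}\|\lesssim e^{-ct}$ for some $c>0$. For martingale differences, the Burkholder and Minkowski inequalities give $\|\sum_j m_j\|_4^2\lesssim\sum_j\|m_j\|_4^2$. Applying this to the terms in $y$ and $b$, and the triangle inequality to the term in $\xi$, we get $\|\bar v_n\|_4\lesssim1$.

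Next, $v_{n+1}-\bar v_{n+1}=e^{-\mu F}(v_n-\bar v_n)+m_n+m_n'$, where

$$m_n=\mu(I-\mu\Lambda)\bigl[G(X_n-R)\xi_n-(D_n-D)v_n\bigr]-\mu^{3/2}\Lambda Gy_n,$$

$$m_n'=\bigl[(I-\mu\Lambda)(I-\mu D)-e^{-\mu F}\bigr]v_n-\mu^2\Lambda GR\xi_n.$$

The $m_n$ are martingale differences for the filtration generated by the whole drift and the past data. With $\rho_n=1+\|v_n\|_4$, A2 gives $\|m_n\|_4\lesssim\mu\rho_n$ and $\|m_n'\|_4\lesssim\mu^2\rho_n$. Hence

$$\|v_n-\bar v_n\|_4\lesssim e^{-c\mu n}\|v_0\|+\mu\Bigl(\sum_{j<n}e^{-2c\mu(n-j)}\rho_j^2\Bigr)^{1/2}+\mu^2\sum_{j<n}e^{-c\mu(n-j)}\rho_j.$$

The last two terms are $O(\sqrt\mu\max_{j<n}\rho_j)$. For small $\mu$, induction therefore shows that $\sup_n\rho_n<\infty$. Taking upper limits then gives

$$\limsup_n\|v_n\|_4\lesssim1,\qquad\limsup_n\|v_n-\bar v_n\|_4\lesssim\sqrt\mu.\tag{11}$$

Consider a constant affine combination with kernel $h$. Since $x_{k,n}$ is independent of the past, $\mu^{-1}\mathbb E\{\tilde e_{k,n}^2\}$ is the $R_k$-weighted mean square of $\xi_{k,n}$ minus the combination of the $v^{(i)}_{k,n}$. Replacing each $v^{(i)}$ by $\bar v^{(i)}$ and unrolling the recursion turns it into

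$$\mathbb E\Bigl\|\xi_k(0)-\mu\sum_{j<n}h(j\mu)R\,\xi(-(j+1)\mu)\Bigr\|_{R_k}^2+\mu\sum_{j<n}\mathrm{tr}\bigl[R_k(T_hQT_h^\top+hSh^\top)(j\mu)\bigr].\tag{12}$$

Both $h$ and $T_h$ are continuous and decay exponentially. As $n\to\infty$ and then $\mu\to0$, these Riemann sums converge to (7). With (11), this proves the first claim.

**2) The adaptive scheme.** Drop the index $k$. Fix a coefficient vector $\gamma^\circ$, with a priori error $\tilde e_n^\circ$, and take $\mu$ so small that $\|\gamma^\circ\|\le r$. Put $\alpha_n=\varepsilon/(\varepsilon+p_n)\le1$.

We use four facts: $u_n^\top(\gamma_n-\gamma^\circ)=\tilde e_n^\circ-\tilde e_n$; the projection is nonexpansive; $z_n$ is independent of the other factors; and $2\tilde e_n(\tilde e_n^\circ-\tilde e_n)\le(\tilde e_n^\circ)^2-\tilde e_n^2$. They give

$$\mathbb E\|\gamma_{n+1}-\gamma^\circ\|^2\le\mathbb E\|\gamma_n-\gamma^\circ\|^2+\frac\nu\varepsilon\mathbb E\{(\tilde e_n^\circ)^2-\alpha_n\tilde e_n^2\}+\frac{\nu^2}{\varepsilon^2}\mathbb E\{(\sigma^2+\tilde e_n^2)\|u_n\|^2\}.$$

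By (11), for large $n$,

$$\|u_n\|_4\lesssim\sqrt\mu,\qquad\|\tilde e_n\|_4\lesssim(1+r)\sqrt\mu,\qquad(\mathbb E\,p_n^2)^{1/2}\lesssim\mu.$$

Since $1-\alpha_n\le p_n/\varepsilon$, it follows that $\mathbb E\{(1-\alpha_n)\tilde e_n^2\}\lesssim(1+r)^2\mu^2$. Averaging over $n$ and telescoping, we obtain

$$J_k\le\limsup_n\mathbb E\{(\tilde e_n^\circ)^2\}+O\bigl(\nu\mu+(1+r)^2\mu^2\bigr).$$

The remainder is $o(\mu)$. Optimizing over $\gamma^\circ$ proves the last inequality in (9).

**3) The centralized bound.** Given the regressors, the model is linear and Gaussian. Let $\Sigma$ be the prior covariance of the stacked vectors $\omega_j=Ub_j+\xi_j$, $j\le n$. Their posterior covariance is

$$\Sigma^{1/2}\bigl(I+\Sigma^{1/2}\mathcal I\,\Sigma^{1/2}\bigr)^{-1}\Sigma^{1/2}.$$

Here $\mathcal I$ is block diagonal, with blocks $\mu x_{\ell,j}x_{\ell,j}^\top/\sigma_\ell^2$ for $j<n$ and zero blocks for $j=n$.

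Matrix inversion is operator convex. By Jensen's inequality, $J^{\rm cen}_{k,n}/\mu$ is at least the error obtained with $\mathbb E\,\mathcal I$ in place of $\mathcal I$. This is the least error given the observations $\mu R\omega_j+\sqrt\mu\,y_j'$, $j<n$, with independent $y_j'\sim\mathcal N(0,S)$.

In that model the optimal estimator is linear with deterministic coefficients. Let $h^\mu(t)$, for $j\mu\le t<(j+1)\mu$, be the coefficient of observation $n-1-j$, and let $h^\mu=0$ beyond $n\mu$. Its error is exactly (12) with $h=h^\mu$.

Choose $\mu\to0$ and $n=n(\mu)$, with $\mu n\to\infty$, along which $J^{\rm cen}_{k,n}/\mu$ tends to the lower limit in (9). This limit is finite by step 2. Since $S>0$, the $h^\mu$ are bounded in $L^2$, and a subsequence converges weakly to some $h$. We treat the three parts of (12) in turn.

- The noise term is weakly lower semicontinuous.
- We have $T_{h^\mu}(\mu\lfloor t/\mu\rfloor)\to T_h(t)$ for every $t$, so Fatou's lemma applies to the term in $Q$.
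- The sum inside the first term is bounded in mean square, because $\mu\sum_{j\in\mathbb Z}\|K(j\mu)\|\lesssim1$. Sampled shifts of $K$ converge in $L^2$, so the covariance of this sum with each $\xi(\tau)$ converges to that of $\int hR\,\xi(-t)\,dt$. The sum therefore converges weakly to this integral, and the first term is lower semicontinuous.

The lower limit is thus at least $\mathcal J_k(h)\ge\mathcal J_k^\star$. ∎

## APPENDIX B: TWO APPROXIMATION LEMMAS

Fix an agent $k$, and let $\mathcal H=L^2(\mathbb R_+;\mathcal A^N)$ be the space of kernels with blocks in $\mathcal A$. It contains every $h^\theta$.

Projecting the blocks of a kernel onto $\mathcal A$, in the Frobenius inner product, does not increase its cost. Indeed, $\mathcal A^\perp$ is stable under left and right multiplication by $\mathcal A$, so by A5 all cross terms in (7) vanish. Hence $\mathcal J_k^\star=\inf_{\mathcal H}\mathcal J_k$.

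Let $\mathcal V$ be the Hilbert space of $g\in\mathcal H$ with finite norm

$$\|g\|_{\mathcal V}^2=\|\hat g\|_{H^2}^2+\|s^{-1}\hat g\,RUQ^{1/2}\|_{H^2}^2.$$

By the Paley–Wiener theorem and (8), a kernel $h\in\mathcal H$ has finite cost exactly when $h-h^{\theta_0}\in\mathcal V$, for any fixed admissible $\theta_0$. On this affine space, $\sqrt{\mathcal J_k}$ is Lipschitz for $\|\cdot\|_{\mathcal V}$.

Choose a basis $Z_j$ of $\mathcal A^N$ that begins with a basis of the null space of $Z\mapsto ZRUQ^{1/2}$. Write $\hat g=\sum_jf_jZ_j$. Then $\|g\|_{\mathcal V}^2$ is equivalent to $\sum_j\|f_j\|_{\iota_j}^2$, where

$$\|f\|_\iota^2=\|f\|_{H^2}^2+\iota\|f/s\|_{H^2}^2,$$

with $\iota_j=0$ for the null-space vectors and $\iota_j=1$ for the others. The two scalar spaces are $H^2$ and $\frac s{1+s}H^2$. Stable rational functions are dense in both. Define

$$\mathcal W_m=\mathrm{span}\Bigl\{\frac{s^L}{(s+a_0)^l}:\ a_0\in\{2^{-m},\dots,2^m\},\ 2L\le l\le2L+m\Bigr\}.$$

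The use of geometrically spaced poles goes back to Newman [17].

**Lemma 1:** Let $f$ be a real rational function with $\|f\|_\iota<\infty$ and nonzero poles in $|\arg(-s)|\le\phi<\pi/2$. Its $\|\cdot\|_\iota$-distance to $\mathcal W_m$ is $O(e^{-c_0m})$, where $c_0>0$ depends only on $\phi$.

*Proof:* We may use complex coefficients and take real parts at the end. Put $\chi_{j,l}(s)=s^j/(1+s)^{j+l}$.

For $\iota=0$, partial fractions express $f$ through the functions $\chi_{0,l}(s/\lambda)$ with $l\ge1$. For $\iota=1$, expand $f/s$. Its residues sum to zero, and

$$\frac s{s+\lambda}-\frac s{s+\lambda'}=\int_\lambda^{\lambda'}\frac{s\,du}{(s+u)^2}.$$

So it suffices to treat $f(s)=\chi_{\iota,l}(s/\lambda)$, uniformly for $\lambda$ in a compact subset of $\{\lambda\neq0:|\arg\lambda|\le\phi\}$.

For $s$ off the negative axis, direct integration gives

$$\chi_{j,l}(s)=(j+l)\int_1^\infty\chi_{j+1,l}(us)\,u^{-j-1}du=(j+l)\int_0^1\chi_{j,l+1}(us)\,u^{l-1}du.$$

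Iterating these identities, with $l'=\max\{l,L\}$, we obtain

$$f(s)=\int_0^\infty\chi_{L,l'}(us/\lambda)\,\varpi(du),$$

where $\varpi$ is a positive measure with $\int u^t\varpi(du)<\infty$ for $-1<t<\iota$. The integrand has norm $O(u^{-1/2}+\iota u^{1/2})$. This bound remains integrable after multiplication by $\max\{u,1/u\}^{1/4}$. Discarding the $u$ with $|\lambda|/u\notin[2^{-m},2^m]$ therefore costs $O(2^{-m/4})$.

For each remaining $u$, choose a dyadic $a_0\in[2^{-m},2^m]$ such that $\lambda'=\lambda/(ua_0)$ satisfies $1\le|\lambda'|\le2$. With $\zeta=(s-a_0)/(s+a_0)$,

$$\chi_{L,l'}(us/\lambda)=\chi_{L,L}(s/a_0)\;\frac{4^L(\lambda')^{l'}(1-\zeta)^{l'-L}}{\bigl(1+\lambda'+(1-\lambda')\zeta\bigr)^{L+l'}}.$$

The ratio $|1+\lambda'|/|1-\lambda'|$ is bounded below by a constant greater than one that depends only on $\phi$. The last factor is thus analytic and uniformly bounded on a disc of fixed radius greater than one.

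Replace this factor by its Taylor polynomial of degree $m$. The product then lies in $\mathcal W_m$. Since $|\zeta|\le1$ on the right half-plane, the error has norm $O(e^{-c_0m}(u^{-1/2}+\iota u^{1/2}))$, for a suitable $c_0\le(\ln 2)/4$. Integrating against $\varpi$ completes the proof. ∎

The next lemma shows that scalar combinations produce matrix gains.

**Lemma 2:** Let $Z\in\mathcal A^N$ and $f\in\mathcal W_m$. As $\delta\to0$, the kernel with transform $fZ$ is the limit in $\mathcal V$ of combinations of kernels of $\mathcal B_{m,\delta}$ whose coefficients sum to zero. If the $k$-th block of $Z$ vanishes, tree strategies suffice.

*Proof:* By linearity, suppose that only block $\ell$ of $Z$ is nonzero. If $\ell\ne k$, use the tree strategies rooted at $\ell$, and let $i$ be the child of $\ell$ on the path to $k$. If $\ell=k$, use the swap strategies of $k$, with their chosen neighbor $i$.

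In both cases, the kernel at agent $k$ has at most two nonzero blocks:

$$\hat h_\ell=\frac a{(1+\delta s)^t}\,(s+a+qR_i)^{-1}(\kappa s+R_\ell)^{-1},\qquad\hat h_i=\frac q{(1+\delta s)^t}\,(s+a+qR_i)^{-1}.\tag{13}$$

Here $t\ge0$ counts the agents of the path after $i$, and $t=0$ for a swap strategy.

Fix $a_0$ and integers $0\le\alpha<L$, $1\le\beta\le L$ and $\beta\le j<2L+m$. On the grid of the bank, take the mixed divided difference of $\hat h/a$ of order $\alpha$ in $q$, order $\beta$ in $\kappa$ and order $j$ in $a$. Because $\beta\ge1$, its coefficients sum to zero and block $i$ disappears.

By the Hermite–Genocchi formula, block $\ell$ is a fixed nonzero multiple of an average of

$$(1+\delta s)^{-t}\,R_i^\alpha(s+a+qR_i)^{-\alpha-j-1}\,s^\beta(\kappa s+R_\ell)^{-\beta-1},$$

over parameters within $O(\delta)$ of $(a,q,\kappa)=(a_0,0,0)$.

On the imaginary axis, this expression is bounded by a constant times $|s|^\beta/|s+a_0|^{\alpha+j+1}$. That bound has finite $\|\cdot\|_1$-norm, since $1\le\beta\le j$. By dominated convergence, the average tends in $\mathcal V$ to

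$$R_i^\alpha R_\ell^{-\beta-1}\,\frac{s^\beta}{(s+a_0)^{\alpha+j+1}}.\tag{14}$$

Now let $2L\le l\le2L+m$. Expanding $s^{L-\beta}$ in powers of $s+a_0$ writes $s^L/(s+a_0)^l$ as a combination of the functions $s^\beta/(s+a_0)^{l''}$ with $L+\beta\le l''\le l$. All of them occur in (14), because $j=l''-\alpha-1$ lies in the allowed range.

We thus obtain $R_i^\alpha R_\ell^{-\beta-1}f$ in block $\ell$ for every $f\in\mathcal W_m$. By A4, the matrices

$$R_i^\alpha R_\ell^{-\beta-1}=R_i^\alpha R_\ell^{L-\beta}\,R_\ell^{-L-1}$$

span $\mathcal A$. ∎

## APPENDIX C: PROOFS OF RESULTS 2 AND 3

**Result 2.** Let $\mathcal L$ be a continuous linear functional on $\mathcal V$ that vanishes on every $h^{\theta_i}-h^{\theta_0}$. Consider the function

$$\theta\mapsto\mathcal L(h^\theta-h^{\theta_0}).$$

By (8) and the Riesz theorem, it consists of integrals of fixed $L^2$ functions against $[e^{-tF}G]_k$ and $[e^{-tF}U]_k$, plus a constant. These matrices are entire in the parameters. They decay exponentially, uniformly on a complex neighborhood of each admissible strategy. The function is therefore analytic near every admissible strategy.

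It vanishes on a subset of positive measure of the connected set $\Theta$. Hence it vanishes on $\Theta$ and, by continuity, at every admissible strategy. So $\mathcal L$ annihilates all zero-sum combinations of admissible kernels.

By Lemmas 1 and 2, these combinations are dense in $\mathcal V$, and so $\mathcal L=0$. The differences $h^{\theta_i}-h^{\theta_0}$ thus span a dense subspace of $\mathcal V$. This gives

$$\mathcal J_k(\{\theta_0,\dots,\theta_M\})\downarrow\mathcal J_k^\star,$$

which is completeness.

If $\mathcal J_k^\star=0$, a minimizing sequence tends to zero in $L^2$, and (7) forces $\xi_k=0$ and $Q=0$. In every other case, (10) follows from (9).

Finally, independent draws from a density are almost surely dense in its support, which has positive measure. ∎

**Result 3.** Project $h^\circ$ onto $\mathcal H$. This creates no new pole and does not increase the cost.

The non-cooperative kernel has the single nonzero block $(s+R_k)^{-1}$. Hence $h^\circ-h^{\theta_0}$ belongs to $\mathcal V$ and is rational, with poles in the stated sector. Approximate its coordinates $f_j$ by Lemma 1, with error $O(e^{-c_0m})$.

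For small $\delta$, Lemma 2 realizes this approximation by a zero-sum combination from $\mathcal B_{m,\delta}$, with an additional error of at most $e^{-c_0m}$. Add $h^{\theta_0}$ to obtain an affine combination, and use the Lipschitz property of $\sqrt{\mathcal J_k}$. ∎

## APPENDIX D: PROOF OF RESULT 4

Here $Q=0$, so $\mathcal V=\mathcal H$.

**Lemma 3:** Fix an agent $k$ and the noise variances. A bank satisfies $\mathcal J_k(\mathcal B)=\mathcal J_k^\star$ for all stationary drifts obeying A3 and A5 if and only if the affine hull of its kernels is dense in $\mathcal H$.

*Proof:* Density is sufficient by continuity. For the converse, let $\mathcal C$ be the closed affine hull.

For a drift with covariance $\tau K$, $\tau>0$, the cost is strongly convex. Its unique minimizer $h^{(\tau)}$ must therefore lie in $\mathcal C$. This minimizer solves

$$h^{(\tau)}(t)S+\tau\int_0^\infty h^{(\tau)}(t')RK(t-t')R\,dt'=\tau[K(t)]_kR,\qquad t>0.$$

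The integral operator is bounded. As $\tau\to0$, we get $h^{(\tau)}\to0$ and $h^{(\tau)}/\tau\to[K]_kRS^{-1}$ in $L^2$. So $\mathcal C$ is a linear subspace, and it contains $[K]_kRS^{-1}$ for every allowed $K$. Note that $RS^{-1}=\mathrm{diag}\{\sigma_\ell^{-2}I_L\}$.

Let $g\in\mathcal H$ be smooth with compact support in $(0,\infty)$. For $t\ge0$, let $K_1(t)$ have $k$-th block row $g(t)$ and zeros elsewhere, and set $K_1(-t)=K_1(t)^\top$. Its Fourier transform is Hermitian and decays rapidly.

For large $c$, both $ce^{-|t|}I$ and $ce^{-|t|}I+K_1(t)$ are therefore allowed covariances. Subtracting gives $gRS^{-1}\in\mathcal C$, and such functions are dense in $\mathcal H$. ∎

The next lemma is a vector form of Wiener's theorem on translates; see [18].

**Lemma 4:** Consider a countable family of admissible strategies. The kernels $h^{t\theta}$, with $t>0$ and $\theta$ in the family, span a dense subspace of $\mathcal H$ if and only if the vectors $[F^{-z}G]_k$ span the complexification of $\mathcal A^N$ for almost every $z$ on the line $\mathrm{Re}\,z=1/2$.

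*Proof:* We have $h^{t\theta}(\tau)=t\,h^\theta(t\tau)$. The unitary map $h\mapsto e^{y/2}h(e^y)$ turns these dilations into multiples of translations in $y$. The Fourier transform of the image of $h^\theta$ is the Mellin transform

$$\int_0^\infty\tau^{z-1}h^\theta(\tau)\,d\tau=\Gamma(z)[F^{-z}G]_k,\qquad\mathrm{Re}\,z=1/2,$$

and $\Gamma$ has no zeros. By Plancherel's theorem and uniqueness of Fourier transforms, $f$ is orthogonal to all dilates of $h^\theta$ exactly when the two Mellin transforms are orthogonal at almost every point of the line. This proves sufficiency.

Suppose instead that the vectors fail to span on a set of positive measure. Project a suitable fixed vector onto their orthogonal complement at each $z$, and multiply by $e^{-|z|^2}$. This gives the transform of a nonzero $f$ orthogonal to all dilates. Its real or imaginary part is a nonzero real function with the same property. ∎

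If $P<P^\star$, then $P$ vectors never span a space of dimension $P^\star$. Lemmas 3 and 4 give part 1.

For part 2, apply Result 2 and Lemmas 3 and 4 to a countable dense subset of $\Theta$. We find a point $z_0$ and $P^\star$ strategies whose vectors $[F^{-z_0}G]_k$ are linearly independent.

The determinant of these vectors is real-analytic on the connected set $\Theta^{P^\star}$, so it is nonzero for almost every choice of base strategies. For such a choice, the determinant is a nonzero entire function of $z$. Its zeros are isolated, so by Lemma 4 the dilates span a dense subspace of $\mathcal H$.

It remains to pass from all scales to $\mathcal S$, and from the span to the affine hull. Suppose that $f\in\mathcal H$ has the same inner product with every kernel of the ladder bank. Each function $t\mapsto\langle f,h^{t\theta_i}\rangle$ is analytic on $(0,\infty)$ and constant on $\mathcal S$, so it is constant. The constant is zero, because $\|h^{t\theta}\|=\sqrt t\,\|h^\theta\|\to0$ as $t\to0$.

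Hence $f=0$, and the affine hull is dense. Apply Lemma 3, and take the union of the exceptional null sets over the $N$ agents. ∎

## APPENDIX E: PROOF OF RESULT 5

For $C=I_N$, the $k$-th block of the kernel at agent $k$ is $q_k[e^{-tF}]_{kk}$.

**Trees.** If all coupling weights are positive, there are $\pi_k>0$ with $\pi_ka_{\ell k}=\pi_\ell a_{k\ell}$ on every edge. Conjugating $F$ by $\mathrm{diag}\{\sqrt{\pi_k}\,I_L\}$ makes it symmetric and leaves the diagonal blocks of $e^{-tF}$ unchanged. These blocks are therefore symmetric. By continuity, the same holds when some weights vanish.

A noncommutative algebra contains a nonsymmetric matrix. So the affine hull is not dense in $\mathcal H$, and Lemma 3 shows that the bank is not complete.

**Graphs with a cycle.** Suppose that $f\in\mathcal H$ has the same inner product with every kernel of the bank. As in Appendix D, this constant is zero. By Lemmas 1 and 2, tree strategies force $f_\ell=0$ for $\ell\ne k$.

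The proof of Lemma 4 applies equally to the single block $k$. To show that $f_k=0$, it thus suffices to find one $z$ at which the matrices $[F^{-z}]_{kk}$ span $\mathcal A$, as the positive gains and weights vary. Indeed, the determinant of a basis chosen among them is then a nonzero entire function of $z$.

Take a shortest path from $k$ to a cycle, ending at an agent $o$, possibly $o=k$. Let $W$ be the closed walk that follows this path, goes around the cycle $o\to i\to j\to\cdots\to o$, and returns along the path. It uses no directed edge twice, and it enters $i$ only through $o\to i$. Set $l=|W|+2L$ and $z=-l$.

The matrix $[F^l]_{kk}$ is a polynomial in the gains and weights. It is a sum over walks of length $l$ from $k$ to $k$. A move $u\to v$ contributes $-a_{vu}I_L$, and a pause at $u$ contributes either $q_uR_u$ or one of the terms $a_{vu}I_L$.

For $0\le\alpha<L$ and $1\le\beta\le L$, consider the monomial

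$$q_i^\alpha\,q_j^\beta\,a_{ji}^{\,2L-\alpha-\beta}\prod_{(u\to v)\in W}a_{vu}.$$

A contributing walk visits $j$ and moves only along directed edges of $W$. To reach $j$ and return to $k$, it must use all of them. It cannot enter $i$ a second time, since $a_{io}$ occurs only once. So its moves are exactly those of $W$, with $2L-\beta$ pauses at $i$ and $\beta$ pauses at $j$. The coefficient of the monomial is

$$(-1)^{|W|}\binom{2L-\beta}{\alpha}R_i^\alpha R_j^\beta.$$

These matrices span $\mathcal A$ by A4. The values of a polynomial on an open set span the same space as its coefficients, so the matrices $[F^l]_{kk}$ span $\mathcal A$. Hence $f=0$, and Lemma 3 gives completeness. ∎
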